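# The Price of Sharing Neighbor Samplers across the Layers of a Graph Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit samplers for graph neural networks learn, at each vertex, a distribution over its neighbors. Their guarantees concern a single layer, but the algorithm of Liu et al. (2020) stores one distribution per vertex and reuses it in all $L$ layers. We ask what this sharing costs. For linear graph convolution networks, we compare the output second moment under the best $m$ shared samplers with that under the best layer-dependent samplers. The worst-case ratio for one sampler is exactly $L^L$, even on regular graphs and for every sample size. On graphs with $N$ vertices, the worst-case ratio is $N^{\Theta(1/m)}$ up to factors polynomial in $L$. The upper bound comes from explicit samplers, and the lower bound holds however the layers are assigned to the $m$ samplers. In particular, one PageRank sampler attains the geometric mean of the uniform and optimal second moments, and $O(\log N)$ samplers attain the optimum, both up to a polynomial in the depth.

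## 1 Introduction

Graph neural networks (GNNs) compute the embedding of a vertex by repeatedly aggregating over neighborhoods [1]. On large graphs, each aggregation is replaced by an average over $k$ sampled neighbors [2]. The variance of the result depends on the sampling distributions, and Liu et al. [3] proposed to learn these with adversarial bandit algorithms. For one vertex in one layer, they bound the cumulative effective variance by three times the optimum plus a sublinear term.

A vertex takes part in every layer, and the neighbors that matter to it can change with the layer. Liu et al. note that their analysis calls for a separate sampler in each layer. Their algorithm keeps just one, trained on first-layer rewards, which they report to be adequate in their two-layer experiments [3, Section 5]. A regret bound cannot justify this choice, since it does not say whether any single sampler is good for the whole network.

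**Present work.** We study the *price of sharing*: the factor by which the best effective variance at the output grows when $L$ layers must use only $m$ samplers. Our results are as follows.

**(1)** We find the exact worst-case price for every assignment of layers to samplers. For one sampler it is $L^L$.

**(2)** We construct $m$ samplers whose price is at most $\mathrm{poly}(L)\,R^{1/\max(2,m)}$. Here $R$ is the price of uniform sampling, which is at most $N^2$, and at most $N$ on regular graphs.

**(3)** We show that the exponent is optimal up to an absolute constant. For every assignment of sufficiently many layers to $m$ samplers, some regular graph has price $N^{\Omega(1/m)}$.

## 2 Problem Setting

Let $\mathcal G$ be an undirected graph with $N$ vertices. The neighborhood $\mathcal N_i$ includes $i$, and $d_i=|\mathcal N_i|$. We use the graph convolution weights $\alpha_{ij}=(d_id_j)^{-1/2}$ for $j\in\mathcal N_i$, and $\alpha_{ij}=0$ otherwise. The matrix $\alpha$ is symmetric and has operator norm $1$. Products, powers and inequalities of vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm.

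A *sampler* is a stochastic matrix whose row $i$ is positive exactly on $\mathcal N_i$. Fix a feature matrix $X\neq0$, a sample size $k\ge1$ and samplers $q=(q^{(1)},\dots,q^{(L)})$. The estimator of GNN-BS [3] for a linear network is

$$
\hat h_i^{(0)}=X_i,\qquad 
\hat h_i^{(l)}=\frac1k\sum_{s=1}^k\frac{\alpha_{ij_s}}{q^{(l)}_{ij_s}}\,\hat h_{j_s}^{(l-1)},\qquad j_s\sim q_i^{(l)}. \tag{1}
$$

All draws and recursive calls are independent. The mean of $\hat h^{(l)}$ is $h^{(l)}=\alpha^lX$. As in [3], we omit the part of the variance that does not depend on the samplers. This leaves the *effective variance* at the output,

$$
\mathbb V(q)=\sum_{i=1}^N\mathbb E\,\big\|\hat h_i^{(L)}\big\|^2 .
$$

Let $\mathbb V^\star=\inf_q\mathbb V(q)$, let $\mathbb V_u$ be the value for uniform sampling, and let $R=\mathbb V_u/\mathbb V^\star$.

Model (1) covers several other cases.

- Linear weight matrices can be absorbed into $X$.
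- For $k=1$, a ReLU network without biases has an output of the form (1). By positive homogeneity, we may take $X_j$ to be the input of vertex $j$ passed through all the weights and activations.
- For every $k$, a ReLU network of width two simulates (1) with scalar features, by storing $a$ as $(a_+,a_-)$. So all our lower bounds also hold for ReLU networks.
- For fixed $q$, the sum of $\mathbb V(q)$ over training steps equals $\mathbb V(q)$ for the concatenated features. So the best fixed samplers in hindsight are covered as well.

## 3 Related Works

Three lines of work are relevant.

First, sampling distributions have been learned online for stochastic optimization [4, 5] and for GNNs [3, 6]. BLISS [7] extends the approach to layer-wise sampling. These papers study how to learn a sampler. To our knowledge, they do not bound the loss from using one sampler in several layers.

Second, for $k=1$, estimator (1) is importance sampling of a random walk. The closest work is that of Wu and Gleich [8] on Monte Carlo solvers for linear systems. They cycle through $m$ transition matrices chosen to minimize a norm that controls the variance. They show that this enlarges the class of systems for which finite variance can be guaranteed, and they report lower variance in experiments. They do not compare the best $m$ matrices with the best time-dependent choice.

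Third, we borrow standard ideas from importance sampling. The optimal time-dependent walk is the classical Doob transform. The easy half of Theorem 1 is the usual mixture bound [9]. Glasserman and Wang [10] showed that a natural fixed change of measure can be exponentially bad, whereas our lower bounds apply to all state-dependent samplers. Our upper bounds propagate a one-step inequality, in the spirit of the subsolution method of Dupuis and Wang [11]. PageRank has also been used to define the neighborhoods of a GNN [12]. Here it only sets sampling probabilities, and the network is unchanged.

## 4 Shared Samplers and Their Price

An **assignment** is a map $\pi:\{1,\dots,L\}\to\{1,\dots,m\}$. We say that $q$ *follows* $\pi$ if there are samplers $q^1,\dots,q^m$ with $q^{(l)}=q^{\pi(l)}$. The **price** of $\pi$ is

$$
\rho_\pi=\frac{\inf\{\mathbb V(q): q\text{ follows }\pi\}}{\mathbb V^\star}.
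$$

Define matrices $M_l$ by $(M_l)_{ij}=\alpha_{ij}^2/q^{(l)}_{ij}$ for $j\in\mathcal N_i$, and zero otherwise. Define nonnegative vectors $y_0,\dots,y_L$ by

$$
y_0(i)^2=k^{-L}\|X_i\|^2,\qquad y_s(i)^2=(1-1/k)\,k^{-(L-s)}\|h_i^{(s)}\|^2\quad(s\ge1).
$$

At most $\nu$ of these vectors are nonzero, where $\nu=1$ if $k=1$ and $\nu=L+1$ otherwise.

**Proposition 1.** *We have*

$$
\mathbb V(q)=\sum_{s=0}^L\mathbf 1^\top M_L\cdots M_{s+1}\,y_s^2, \tag{2}
$$

$$
\mathbb V_u=\sum_{s=0}^L\|y_s\|^2,\qquad \mathbb V^\star\ge\sum_{s=0}^L\|\alpha^{L-s}y_s\|^2. \tag{3}
$$

*The last inequality is an equality if $y_s=0$ for all $s\ge1$. Moreover, $1\le R\le\sum_id_i/\min_id_i$.*

**Discussions.** First-layer rewards can lead to a very poor shared sampler. Take two adjacent vertices, $X=(1,0)^\top$ and $k=1$. The exploration rate $0.4$ of [3] forces $q_{ij}\ge0.2$, and under this constraint the first-layer optimum is $q_i=(0.8,0.2)$. Both rows of $M_l$ are then $(5/16,\,5/4)$. Hence $\mathbb V=\frac25(25/16)^L$, while $\mathbb V_u=1$. The price $\rho_\pi$ measures the loss that remains after the rewards are corrected.

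## 5 Algorithms

Our samplers store one number per vertex. A positive vector $\phi$, called a *potential*, defines the sampler $q_{ij}=\alpha_{ij}\phi_j/(\alpha\phi)_i$. Its matrix $M$ satisfies, for every vector $f$,

$$
M(\phi f)=(\alpha\phi)(\alpha f). \tag{4}
$$

Connected components on which $X$ vanishes contribute nothing to $\mathbb V$. We discard them, and the potentials below are then positive.

### 5.1 The PageRank Sampler

With $\lambda=L/(L+1)$, use in every layer the potential

$$
\phi=(I-\lambda\alpha)^{-1}\sum_{s=0}^L\lambda^sy_s. \tag{5}
$$

For $k=1$, this is the personalized PageRank smoothing of the feature norms. The first-layer optimum uses the same norms without smoothing.

### 5.2 Window Samplers

Let $2\le m<L$, $b=\lceil L/m\rceil-1$ and $\lambda=1-1/(2b)$. For all integers $j$ and $l$, put

$$
f_j=\sum_{0\le s\le\min(j,L)}\alpha^{j-s}y_s,\qquad G_l=\sum_{j\ge l}\lambda^{j-l}f_j .
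$$

Thus $f_j=0$ for $j<0$. Split the layers into at most $m$ consecutive blocks of length at most $b+1$. In the block that starts at layer $p+1$, use the potential

$$
\phi_p=\prod_{j=p-b+1}^{p}G_j^{1/b}. \tag{6}
$$

### 5.3 Learning Shared Samplers

The potentials (5) and (6) use exact embedding norms. A learner can compete with them without these norms if its reward is the negative gradient of the *output* variance. This is a direct application of online gradient descent.

**Proposition 2.** *Fix $\pi$, $\eta\in(0,1)$ and features $X^1,\dots,X^T$ with rows of norm at most one. At step $t$, the learner chooses $q^t$ following $\pi$, runs (1) at a uniformly random vertex, and sees only the sampled rows of $X^t$. Some algorithm achieves*

$$
\mathbb E\sum_{t=1}^T\mathbb V^t(q^t)\le(1-\eta)^{-L}\inf_{q\text{ follows }\pi}\sum_{t=1}^T\mathbb V^t(q)+C_{\mathcal G,L,k,\eta}\sqrt T .
$$

For $\eta=1/(L+1)$, the leading factor is less than $e$. The constant in the second term may be exponential in $L$.

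## 6 Variance Analysis

We first allow graphs of any size.

**Theorem 1.** *Suppose that the samplers used by $\pi$ serve $L_1,\dots,L_m$ layers. Then $\rho_\pi\le\prod_aL_a^{L_a}$. For every $\varepsilon>0$, there is a regular graph with scalar features on which, for every $k$,*

$$
\rho_\pi\ge(1-\varepsilon)\prod_aL_a^{L_a}.
$$

For one sampler, the worst-case price is therefore $4$ with two layers, $27$ with three and $256$ with four. In the hard instance, the important walks move along a line with increments $1,3,5,\dots$. Almost every position is visited at every hop, and each hop needs a different neighbor.

The loss cannot keep compounding with depth on a graph of fixed size.

**Theorem 2.** *For every graph, feature matrix and $k$, the following hold.*

*(a) The PageRank sampler satisfies $\mathbb V\le e\,\nu\,(L+1)\sqrt{\mathbb V_u\mathbb V^\star}$.*

*(b) For $2\le m<L$, the window samplers satisfy $\mathbb V\le4e\,\nu^3\,(L/m)^2\,R^{1/m}\,\mathbb V^\star$.*

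Since $R\le N^2$, a number $m=O(\log N)$ of samplers gives a price polynomial in $L$. The proof of (b) bounds the second moment by a product over a sliding window of $2b$ vectors $G_j$. Half of the window is common to all layers of a block, and that half is the potential.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. For every $m\ge1$, every $L\ge Cm$ and every assignment $\pi$, there is a regular graph on some number $N$ of vertices, with scalar features, on which for every $k$*

$$
\rho_\pi\ge\max\Big\{N^{c/m},\ \exp\big(cL/\ln^2(2m)\big)\Big\}.
$$

For fixed $m$, the second term is exponential in $L$, so no polynomial in $L$ can absorb the loss. To state the consequence precisely, let $\beta_m$ be the infimum of all $\beta$ for which suitable assignments guarantee $\rho_\pi\le\mathrm{poly}(L)\,N^\beta$ at all depths and on all regular graphs. Theorems 2 and 3 give

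$$
\frac cm\le\beta_m\le\frac1{\max(2,m)} .
$$

Over all graphs, the same holds with the upper bound doubled.

The hard instances use fixed features. Their bounds therefore apply to every iterate of every learning algorithm that follows $\pi$. They also apply to the true variance, which equals $\mathbb V$ on these instances. All proofs are in Appendix A.

## 7 Conclusions

Sharing one neighbor sampler across $L$ layers has worst-case price exactly $L^L$. With $m$ samplers and $N$ vertices, the worst-case price is $N^{\Theta(1/m)}$ up to polynomial factors in $L$. These are worst-case results: the hard graphs are large, and we have not measured the price on data. The constant in the exponent remains open. So do upper bounds for nonlinear networks with $k\ge2$ and for sampling without replacement.

## A Proofs

### A.1 Proof of Proposition 1

Let $v_l(i)=\mathbb E\|\hat h_i^{(l)}\|^2$. The $k$ summands in (1) are independent and have mean $h_i^{(l)}$, so

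$$
v_l(i)=\tfrac1k(M_lv_{l-1})(i)+(1-\tfrac1k)\|h_i^{(l)}\|^2.
$$

Unrolling this recursion gives (2). Under uniform sampling, $(M_l)_{ij}=1/d_j$ for $j\in\mathcal N_i$. Hence $\mathbf 1^\top M_l=\mathbf 1^\top$, which gives the formula for $\mathbb V_u$.

Cauchy–Schwarz gives $M_lf^2\ge(\alpha f)^2$, and iterating proves the bound on $\mathbb V^\star$. If only $y_0$ is nonzero, use the potential $\alpha^{l-1}(y_0+\delta\mathbf 1)$ in layer $l$. By (4), $\mathbb V\le\|\alpha^L(y_0+\delta\mathbf 1)\|^2$. Letting $\delta\to0$ gives equality.

Finally, the unit vector $u\propto(\sqrt{d_i})_i$ satisfies $\alpha u=u$. For $y\ge0$, we get $\|\alpha^ty\|\ge\langle u,y\rangle\ge(\min_iu_i)\|y\|$. Together with (3), this bounds $R$. ∎

### A.2 Proof of Proposition 2

By (2), $\mathbb V^t$ is a nonnegative combination of reciprocals of monomials of degree at most $L$ in the sampling probabilities. It is therefore convex. Let $\mathcal K$ be the compact convex set of all $q$ that follow $\pi$ and have $q^{(l)}_{ij}\ge\eta/d_i$ for $j\in\mathcal N_i$. Mixing any $q$ that follows $\pi$ with weight $\eta$ of the uniform sampler puts it in $\mathcal K$ and increases $\mathbb V^t$ by a factor of at most $(1-\eta)^{-L}$.

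Let $\omega$ be the sampled tree, including its root, and let $P_q(\omega)$ be its probability. Then $\mathbb V^t(q)=N\sum_\omega P_q(\omega)\|\hat h_q(\omega)\|^2$. Hence

$$
N\,\nabla_q\big[P_q(\omega)\|\hat h_q(\omega)\|^2\big]\big/P_q(\omega)
$$

is an observable, unbiased gradient estimate. On $\mathcal K$, its norm is bounded in terms of $\mathcal G,L,k,\eta$. For convex losses on a convex set of diameter $D$, projected gradient descent with unbiased gradients of norm at most $G$ has expected regret at most $DG\sqrt T$ [13, 14]. ∎

### A.3 Proof of Theorem 2

**Part (a).** By (5), $\alpha\phi\le\phi/\lambda$ and $y_s\le\lambda^{-s}\phi$. So (4) gives $M(\phi f)\le\lambda^{-1}\phi\,(\alpha f)$ for $f\ge0$, and

$$
M^{L-s}y_s^2\le\lambda^{-s}M^{L-s}(\phi y_s)\le\lambda^{-L}\phi\,(\alpha^{L-s}y_s).
$$

Since $\lambda^{-L}\le e$, equation (2) yields $\mathbb V\le e\|\phi\|\sum_s\|\alpha^{L-s}y_s\|$. By (3) and Cauchy–Schwarz,

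$$
\|\phi\|\le(L+1)\sum_s\|y_s\|\le(L+1)\sqrt{\nu\mathbb V_u},\qquad \sum_s\|\alpha^{L-s}y_s\|\le\sqrt{\nu\mathbb V^\star}.
$$

This proves (a). Part (b) needs an interpolation bound.

**Lemma 1.** *For $0\le s\le L$ and $t\ge0$, we have $\|\alpha^ty_s\|^2\le\mathbb V^\star R^{(L-s-t)_+/L}$.*

*Proof.* By the spectral theorem and Hölder's inequality, $t\mapsto\|\alpha^tY\|_F^2$ is nonincreasing and log-convex for every matrix $Y$. Also $\|\alpha^LX\|_F^2\le\mathbb V^\star$, since the estimator is unbiased. Therefore

$$
\|y_s\|^2\le k^{-(L-s)}\|\alpha^sX\|_F^2\le\big(k^{-L}\|X\|_F^2\big)^{1-s/L}\big(\|\alpha^LX\|_F^2\big)^{s/L}\le\mathbb V^\star R^{(L-s)/L}.
$$

This is the claim at $t=0$. At $t=L-s$, the claim follows from (3). Log-convexity covers the values in between, and monotonicity covers larger $t$. ∎

**Part (b).** We have $\alpha f_j\le f_{j+1}$ for all integers $j$, and hence $\alpha G_j\le G_{j+1}$. For any set $I$ of $b$ integers, Hölder's inequality then gives

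$$
\alpha\Big(\prod_{j\in I}G_j^{1/b}\Big)\le\prod_{j\in I}G_{j+1}^{1/b}. \tag{7}
$$

Define $\Psi_l=\prod_{j=l-2b+1}^{l}G_j^{1/b}$. Let layer $l$ lie in the block starting at $p+1$, so that $p+1\le l\le p+b+1$. The index set $\{l-2b,\dots,l-1\}$ of $\Psi_{l-1}$ contains the index set $\{p-b+1,\dots,p\}$ of $\phi_p$. Thus $\Psi_{l-1}=\phi_p\phi'$, where $\phi'$ is the product over the other $b$ indices. By (4) and (7),

$$
M_l\Psi_{l-1}=(\alpha\phi_p)(\alpha\phi')\le\Psi_l .
$$

Next, $G_{s-i}\ge\lambda^if_s\ge\lambda^iy_s$ for $i\ge0$. Hence $\Psi_s\ge\lambda^{2b-1}y_s^2\ge y_s^2/e$. Inserting both facts into (2) and applying Hölder's inequality again, we get

$$
\mathbb V\le e\nu\,\mathbf 1^\top\Psi_L\le e\nu\prod_{i=0}^{2b-1}\|G_{L-i}\|^{1/b}.
$$

Lemma 1 gives $\|f_j\|\le\nu\sqrt{\mathbb V^\star}\,R^{(L-j)_+/(2L)}$. It follows that $\|G_{L-i}\|\le2b\nu\sqrt{\mathbb V^\star}\,R^{i/(2L)}$, and so

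$$
\mathbb V\le4e\,\nu^3b^2\,R^{(2b-1)/(2L)}\,\mathbb V^\star .
$$

Since $b<L/m$, this proves (b). ∎

### A.4 From Weighted Matrices to Regular Graphs

Both lower bounds start from a weighted matrix. We read walks $\gamma=(\gamma_0,\dots,\gamma_L)$ from the output to the input, so hop $r$ uses sampler number $\chi(r)=\pi(L+1-r)$. For matrices $B$ and $\bar q^1,\dots,\bar q^m$, write

$$
B(\gamma)=\prod_{r=1}^LB_{\gamma_{r-1}\gamma_r},\qquad \bar q(\gamma)=\prod_{r=1}^L\bar q^{\,\chi(r)}_{\gamma_{r-1}\gamma_r}.
$$

**Lemma 2.** *Let $B$ be a symmetric nonnegative $n\times n$ matrix with row sums at most $1/2$. Let $x\ge0$ be a nonzero vector, and let $\Delta\ge(2n+1)^2$ be an integer. There is a regular graph with at most $2n\Delta^2$ vertices and scalar features such that the following hold for every $k$, with $K=2(\Delta-1)k^{-L}$.*

*(i) $\mathbb V^\star\le K\big(\|B^Lx\|+2L\Delta^{-1/2}\|x\|\big)^2$.*

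*(ii) For every $q$ following $\pi$, there are nonnegative $n\times n$ matrices $\bar q^1,\dots,\bar q^m$ with row sums at most one such that*

$$
\mathbb V(q)\ge K\sum_{\gamma:\,B(\gamma)>0}\frac{(B(\gamma)\,x_{\gamma_L})^2}{\bar q(\gamma)} .
$$

*Proof.* We first build an intermediate graph. Give each index $u$ a class of $S=\Delta-1$ vertices. Let $D_{uv}$ be the least even integer that is at least $\Delta B_{uv}$. Then $\sum_vD_{uv}\le\Delta/2+2n\le\Delta-2$. Using circulant graphs, join distinct classes $u,v$ by a $D_{uv}$-regular bipartite graph, and put a $D_{uu}$-regular graph inside class $u$.

Give each of these vertices new private neighbors until its degree is $\Delta-1$. The number of new vertices is a multiple of $S$, so we can partition them into cliques of size $S$. Every closed neighborhood now has size $\Delta$. Let $\alpha_0$ be the weight matrix of this graph. Put $B'=(D+I)/\Delta$, so that $B'\ge B$ entrywise and $\|B'-B\|\le(2n+1)/\Delta\le\Delta^{-1/2}$.

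For $f\in\mathbb R^n$, let $\iota f$ equal $f_u$ on class $u$ and zero on the new vertices. On the classes, $\alpha_0\iota f$ agrees with $\iota B'f$. On the at most $S\Delta$ new neighbors of class $u$, it equals $f_u/\Delta$. Hence

$$
\|\alpha_0\iota f-\iota Bf\|\le2\sqrt{S/\Delta}\,\|f\|.
$$

Both $\alpha_0$ and $B$ are contractions, so telescoping gives

$$
\|\alpha_0^L\iota x\|\le\sqrt S\,\big(\|B^Lx\|+2L\Delta^{-1/2}\|x\|\big).
$$

Now replace every vertex $i$ by two adjacent twins, joining all twins of adjacent vertices. Give the twins the features $\pm(\iota x)_i$. The resulting graph is regular and satisfies $\alpha X=0$, so only $y_0$ is nonzero. Proposition 1 gives $\mathbb V^\star=2k^{-L}\|\alpha_0^L\iota x\|^2$, which proves (i).

In the final graph, each class has $2S$ vertices, and each vertex of class $u$ has $2\Delta B'_{uv}$ members of class $v$ in its neighborhood. Define

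$$
\bar q^{\,a}_{uv}=\frac1{2S}\sum_{i\in u,\ j\in v}q^a_{ij}.
$$

The average of $q^a$ over the directed edges from $u$ to $v$, loops included, is $\bar q^{\,a}_{uv}/(2\Delta B'_{uv})$.

A walk $\gamma$ on the classes has $2S(2\Delta)^LB'(\gamma)$ lifts $\omega$ to the graph. At each hop, a uniformly random lift uses a uniformly random edge between the two classes. Applying Jensen's inequality twice,

$$
\mathbb E_\omega\frac1{q(\omega)}\ge\exp\big(-\mathbb E_\omega\ln q(\omega)\big)\ge\frac{(2\Delta)^LB'(\gamma)}{\bar q(\gamma)} .
$$

Each lift contributes $k^{-L}(2\Delta)^{-2L}x_{\gamma_L}^2/q(\omega)$ to (2). Summing over lifts and over $\gamma$, and using $B'\ge B$, proves (ii). ∎

### A.5 Proof of Theorem 1

Given any $q$, replace the samplers of each group of layers by their average. In group $a$, the entries of each $M_l$ grow by a factor of at most $L_a$. The upper bound follows from (2).

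For the lower bound, fix $0<\theta\le1/2$ and $n>L^2$. Put $\Sigma=\sum_{r=1}^L(2r-1)^2$, and for $1\le u,v\le n$ set

$$
B_{uv}=\theta^{(u-v)^2+2(u+v)},\qquad x_u=\theta^{\Sigma-4Lu}.
$$

Let $\Theta=\sum_{z\in\mathbb Z}\theta^{z^2}\le3$. The row sums of $B$ are at most $\theta^4\Theta<1/2$.

A walk with increments $\delta_r=\gamma_r-\gamma_{r-1}$ satisfies

$$
2L\gamma_L-\sum_r(\gamma_{r-1}+\gamma_r)=\sum_r(2r-1)\delta_r .
$$

Therefore

$$
B(\gamma)\,x_{\gamma_L}=\theta^{\sum_r(\delta_r-2r+1)^2}.
$$

Summing over the increments gives $\|B^Lx\|^2\le n\Theta^{2L}$.

Let $n'=n-L^2$. For $1\le u\le n'$, the walk $\gamma^u_r=u+r^2$ has $B(\gamma^u)x_{\gamma^u_L}=1$. Given the matrices of Lemma 2(ii), put

$$
p_r=\frac1{n'}\sum_{u=1}^{n'}\bar q^{\,\chi(r)}_{u+(r-1)^2,\ u+r^2}.
$$

Different pairs $(u,r)$ index different matrix entries, and the entries of each $\bar q^{\,a}$ sum to at most $n$. Hence $\sum_{r:\chi(r)=a}p_r\le n/n'$. The inequality of arithmetic and geometric means now gives

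$$
\sum_{u=1}^{n'}\frac1{\bar q(\gamma^u)}\ge\frac{n'}{\prod_rp_r}\ge n'\Big(\frac{n'}n\Big)^L\prod_aL_a^{L_a}.
$$

As $\Delta\to\infty$, the lower bound on $\rho_\pi$ from Lemma 2 tends to at least

$$
(n'/n)^{L+1}\,\Theta^{-2L}\prod_aL_a^{L_a}.
$$

Taking $n$ large and $\theta$ small completes the proof. ∎

### A.6 Proof of Theorem 3

In this instance, an important walk waits for $t$ hops and then crosses a corridor. Walks that wait briefly should cross it horizontally, and walks that wait longer should cross it diagonally. We first choose waiting times that the assignment cannot tell apart. Throughout, assume $L\ge100m$.

**Step 1: the waiting times.** Let $J=\lceil\log_2m\rceil+1$, so $2^J<4m$. Starting from $s_0=0$, define for $1\le j\le J$

$$
g_j=\Big\lfloor\frac{(3/2)^jL}{100m}\Big\rfloor,\qquad w_j=s_{j-1}+2g_j,\qquad s_j=s_{j-1}+w_j .
$$

Then $g_j\ge(3/2)^jL/(200m)$ and $s_J=\sum_j2^{J-j+1}g_j\le0.24L$. Let $\xi_1,\dots,\xi_J$ be independent fair bits, and put

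$$
t(\xi)=\lceil L/4\rceil+\sum_j\xi_jw_j\in[L/4,\,L/2].
$$

For $1\le\tau\le\lfloor L/2\rfloor$, let $C_\tau=\chi(t(\xi)+\tau)$. This variable takes at most $m$ values. With entropy measured in bits, the chain rule gives

$$
\sum_{j=1}^JH(\xi_j\mid C_\tau,\xi_{j+1},\dots,\xi_J)=H(\xi\mid C_\tau)\ge J-\log_2m\ge1 .
$$

Sum over $\tau$ and use $\sum_j1/(2j^2)<1$. There are then an index $j$ and values of $\xi_{j+1},\dots,\xi_J$ such that, with these values fixed,

$$
\sum_{\tau=1}^{\lfloor L/2\rfloor}H(\xi_j\mid C_\tau)\ge\frac{\lfloor L/2\rfloor}{2j^2}. \tag{8}
$$

Fix them from now on, and let $\mathcal T$ be the set of remaining values of $t(\xi)$. Put $g=g_j$ and $t^*=\min\mathcal T+s_{j-1}+g$. Then $t(\xi)\le t^*-g$ when $\xi_j=0$, and $t(\xi)\ge t^*+g$ when $\xi_j=1$.

**Step 2: the matrix.** The indices are pairs $(\tau,z)$, with *level* $0\le\tau\le L$ and *height* $1\le z\le4L$. Thus $n=4L(L+1)$. Set

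$$
\zeta=\frac1{100j^2},\qquad\kappa=\frac{\ln(1/\zeta)}g,\qquad\mu_z=\frac14e^{\kappa(z-4L)},\qquad\epsilon=\frac\zeta{16}e^{-5\kappa L}.
$$

For every height $z$, these satisfy

$$
4\epsilon\,e^{\kappa L}/\mu_z\le\zeta. \tag{9}
$$

The symmetric matrix $B$ has three kinds of nonzero entries, present whenever both endpoints exist:

- a *loop* of weight $\mu_z$ at $(0,z)$;
- a *flat* edge of weight $\epsilon$ between $(\tau-1,z)$ and $(\tau,z)$;
- a *sloped* edge of weight $\epsilon e^{-\kappa t^*}$ between $(\tau-1,z)$ and $(\tau,z-1)$.

Its row sums are at most $1/4+4\epsilon\le1/2$. For $t\in\mathcal T$ and $d=L-t$, put

$$
x_{(d,z)}=\Big(\epsilon^d\,\mu_z^t\,e^{\kappa d\,(t-t^*)_+}\Big)^{-1}.
$$

Let $x$ vanish on all other levels.

**Step 3: a lower bound for shared samplers.** Draw $\xi_1,\dots,\xi_j$, and independently draw $Z$ uniformly from $\{L+1,\dots,4L\}$. Let $\gamma$ start at $(0,Z)$, take the loop $t=t(\xi)$ times, and then advance one level per hop up to level $d=L-t$. It uses only flat edges if $\xi_j=0$, and only sloped edges if $\xi_j=1$. In both cases $B(\gamma)x_{\gamma_L}=1$. In the sloped case this uses $\mu_Z=\mu_{Z-d}\,e^{\kappa d}$.

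For $1\le\tau\le\lfloor L/2\rfloor$, hop $t+\tau$ uses sampler $C_\tau$. It leaves level $\tau-1$ at height $Z_\tau=Z-\xi_j(\tau-1)$. For each $z\in\{L+1,\dots,3L\}$, the event $Z_\tau=z$ has probability $1/(3L)$ and is independent of $\xi$. On this event, the hop contributes to $\bar q(\gamma)$ the factor

$$
\bar q^{\,C_\tau}_{(\tau-1,z),\,(\tau,z-\xi_j)}.
$$

For each value of $C_\tau$, the two possible factors sum to at most one. By Gibbs' inequality, the conditional expectation of $-\log_2$ of this factor is at least $H(\xi_j\mid C_\tau)$. For each $\tau$, these events have total probability $2/3$, and every factor of $\bar q(\gamma)$ is at most one. So (8) gives

$$
\mathbb E\big[-\log_2\bar q(\gamma)\big]\ge\frac{\lfloor L/2\rfloor}{3j^2}\ge\frac L{7j^2}.
$$

Some walk attains at least this value. By Lemma 2(ii), every $q$ following $\pi$ satisfies

$$
\mathbb V(q)\ge K\,2^{L/(7j^2)}. \tag{10}
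$$

**Step 4: an upper bound for unshared samplers.** By symmetry and nonnegativity,

$$
\|B^Lx\|\le\mathbf 1^\top B^Lx=\sum_vx_v\,(B^L\mathbf 1)_v .
$$

Fix $v=(d,z)$ with $t=L-d\in\mathcal T$. We bound the total weight of the walks of length $L$ that start at $v$.

The walks without loops have total weight at most $(4\epsilon)^L$. By (9), $\epsilon/\mu_z\le1/400$. Since $t\ge L/4$, their contribution to $x_v(B^L\mathbf 1)_v$ is at most $4^L(\epsilon/\mu_z)^t\le1$.

Now consider a walk with at least one loop. It has exactly $d$ *record* steps, namely its first arrivals at levels $d-1,\dots,0$. All of these precede all its loops. Call the other non-loop steps *spare*. Suppose that there are $i$ spare steps, and hence $t-i$ loops, and that $U$ record steps are sloped. The height never exceeds $z+U+i$, so the weight of the walk is at most

$$
\epsilon^{d+i}e^{-\kappa t^*U}\big(\mu_ze^{\kappa(U+i)}\big)^{t-i}\le\epsilon^d\mu_z^t\;e^{\kappa(t-t^*)U}\Big(\frac{\epsilon e^{\kappa L}}{\mu_z}\Big)^i .
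$$

The walk is determined by the times of its spare steps, at most four choices for each spare step, and the choice of flat or sloped for each record step. By (9), these walks have total weight at most

$$
\epsilon^d\mu_z^t\,\big(1+e^{\kappa(t-t^*)}\big)^d\,(1+\zeta)^L .
$$

Multiplying by $x_v$ gives $(1+e^{-\kappa|t-t^*|})^d(1+\zeta)^L$. This is at most $e^{2\zeta L}$, because $|t-t^*|\ge g$. Summing over $v$,

$$
\|B^Lx\|\le2n\,e^{2\zeta L}.
$$

Since $\mu_z\ge\epsilon$, we also have $\|x\|\le\sqrt n\,\epsilon^{-L}$. Apply Lemma 2 with $\Delta=\lceil(3nL\epsilon^{-L})^2\rceil$. Then $2L\Delta^{-1/2}\|x\|\le1$, and so

$$
\mathbb V^\star\le9Kn^2e^{4\zeta L}. \tag{11}
$$

**Step 5: comparison with the size of the graph.** Combining (10) and (11),

$$
\ln\rho_\pi\ge\Big(\frac{\ln2}7-\frac1{25}\Big)\frac L{j^2}-\ln(9n^2)\ge\frac L{20j^2}.
$$

The last step holds for $L\ge Cm$ with $C$ a large absolute constant. Indeed, the bracket exceeds $0.059$, while $j\le J=O(\ln(2m))$ and $n=O(L^2)$. This proves the second bound of the theorem.

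For the first bound, note that $g\le L$ implies $\kappa L\ge\ln(1/\zeta)$, and so $\ln(1/\epsilon)=O(\kappa L)$. Using $N\le2n\Delta^2$ and the lower bound on $g_j$, we get

$$
\ln N=O(\kappa L^2)=O\Big(Lm\,(2/3)^j\ln(100j^2)\Big)=O\big(Lm/j^2\big),
$$

with absolute implied constants. Hence $\ln\rho_\pi\ge(c/m)\ln N$. ∎
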